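# Layered Product-Based Approximations with State-Wise Error Bounds for Network Revenue Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value function approximations for network revenue management are fitted at one state and then used at many others. Zhang, Samiedaluie, and Zhang (2022) compare the resource-based separable approximation, state by state, with a *gated* approximation that switches off sold-out products. Their comparison gives no bound on the error and relies on a linear program with exponentially many constraints. We propose a *layered* product-based approximation, which tests availability at the inventory levels 1, 2, 4, and so on. We assume independent demand and unit consumption. On any hotel network with $I$ nights and largest capacity $\bar c$, the approximation has $O(I^2\log 2\bar c)$ weights per period and is computable in polynomial time. It lies between the optimal value and 16 times that value in every period and every state. Neither earlier approximation admits a constant factor on these networks, and no basis chosen independently of demand achieves one with a smaller order of size. On a general network whose products are partitioned into $d$ hotel-like families, the factor is $16d$. For polynomially many availability indicators, this dependence on $d$ is optimal up to a squared logarithm. We also show that the earlier state-wise comparison fails on some networks, and we give a recursion that restores it on all networks.

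*Key words*: Approximate Dynamic Programming, State-Wise Error Bounds, Hotel Networks, Yield Management

## 1. Introduction

In network revenue management (NRM), a seller accepts or rejects requests for products that draw on shared resources. The optimal policy is described by a dynamic program with exponentially many states. A standard remedy is to replace its value function by a weighted sum of a small number of basis functions.

Adelman (2007) chooses the weights through an approximate linear program (ALP). The separable piecewise linear (SPL) version of this approach has a compact reformulation and gives the same bound as the Lagrangian relaxation of Topaloglu (2009); see Vossen and Zhang (2015) and Kunnumkal and Talluri (2016). Nonseparable refinements are developed by Zhang (2011), Laumer and Barz (2023), and Adelman et al. (2025).

Zhang, Samiedaluie, and Zhang (2022), henceforth ZSZ, attach weights to products and multiply them by indicators of product availability. Their Theorem 1 asserts that the ALP for this gated approximation has a smaller error than the resource-based SPL approximation at every state. The theorem does not say how large the remaining error can be, and ZSZ do not solve the gated ALP because of its size.

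Quantitative guarantees are known for policies started from a given state. If a product uses at most $L$ resources, Ma et al. (2020) obtain a $1/(1+L)$ share of the optimal revenue. For consecutive stays, Chawla et al. (2019) obtain a share of order $\log\log L/\log L$. Hu and Wu (2025) obtain constant shares when each booking must be assigned to a room on arrival, and Zhang, Li, and Huh (2026) treat related choice models. For hotels with a single room, Hu and Wu also decompose the value function exactly. For general capacities, we know of no earlier approximation of polynomial size whose fixed weights give a constant factor at all states.

We construct such an approximation for hotel networks. Its basis functions indicate whether a stay can still be sold $1,2,4,\dots$ more times. One set of weights per period is within a factor of 16 of the value function at all states, whatever the capacities, fares, arrival probabilities, and lengths of stay. The result extends to any network with a factor of $16d$, where $d$ counts the hotel-like families in a given partition of the products.

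The improvement cannot be obtained by re-solving the earlier approximations. Even at the state where they are fitted, the resource-based and gated ALPs can overestimate the revenue of a hotel by a factor of order $\log L/\log\log L$. We also give a three-product counterexample to the comparison of ZSZ as stated, and a corrected version that needs no gated ALP. The minimum of our two approximations enjoys both guarantees.

Several tools are borrowed. Our linear program is the fluid relaxation of Hu and Wu (2025) for identical rooms. We split a policy into single-room policies with the online coloring of Kierstead and Trotter (1981), thinned by the exact selection device of Ezra et al. (2022). We recombine rooms by independent simulation, as Hu and Wu do in extending Braverman et al. (2022). Overlapping ranges of bottleneck capacities appear in Bonsma et al. (2014), and basis functions built on a product's scarcest resource appear in Ma et al. (2020). The new step is a telescoping construction that makes the weights independent of the state.

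Section 2 sets up the model and presents the counterexample. Section 3 develops the approximations, Section 4 gives lower bounds, and Section 5 concludes. The proofs are collected in Appendix EC.1.

## 2. Preliminaries: State-Wise Errors in the ALP Approach

There are $I$ resources with capacities $c_i\ge1$, and $\bar c=\max_i c_i$. Each of the $J$ products has a fare $f_j\ge0$ and uses one unit of each resource in a nonempty set $a^j$. We also write $a^j$ for the incidence vector of this set, and $a_i$ for the set of products that use resource $i$.

In period $t\in\{1,\dots,T\}$, at most one request arrives, independently of other periods. It is for product $j$ with probability $\lambda_{t,j}$. A state is an integer vector $0\le x\le c$. The value function satisfies $v_{T+1}=0$ and

$$v_t(x)=v_{t+1}(x)+\sum_{j:\,x\ge a^j}\lambda_{t,j}\big[f_j+v_{t+1}(x-a^j)-v_{t+1}(x)\big]^+. \tag{1}$$

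We say that $h=(h_t)$ is *ALP-feasible* if $h_{T+1}=0$ and $h$ satisfies (1) with "$\ge$" in place of "$=$". Backward induction then gives $h\ge v$. We say that $h$ has *ratio* $\rho$ if

$$v_t(x)\le h_t(x)\le\rho\,v_t(x)\qquad\forall t,x.$$

The *resource-based* SPL approximation is $v^R_t(x)=\sum_i\sum_{k=1}^{x_i}V_{t,i,k}$, with $V_{T+1,i,k}=0$. Its weights come with fare allocations $\beta$ such that

$$\sum_{i\in a^j}\beta_{t,i,j}=\lambda_{t,j}f_j,\qquad \sum_{k'=1}^{k}(V_{t,i,k'}-V_{t+1,i,k'})\ge\sum_{j\in a_i}s_{t,i,j,k}, \tag{2}$$

where $s_{t,i,j,k}=[\beta_{t,i,j}-\lambda_{t,j}V_{t+1,i,k}]^+$. Every feasible solution to the dual of the compact SPL program satisfies (2). To see this, sum constraints (EC.5) and (EC.7) of ZSZ over the levels up to $k$. We use only (2).

The *gated* approximation of ZSZ is

$$h_t(x)=\theta_t+\sum_j\mathbb 1(x\ge a^j)\sum_{i\in a^j}\sum_{k=1}^{x_i}\underline W_{t,i,j,k}. \tag{3}$$

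If every resource has a product that uses it alone, then (3) includes all separable functions. Otherwise, gating can increase the error.

**Example 1.** Resources $0,1,2,3$ have unit capacity. For $j=1,2,3$, product $j$ uses resources $0$ and $j$, has fare 1, and is requested with certainty in period $j$. Then $v_1(c)=1$. The function $v^R_t(x)=x_0$ for $t\le3$ satisfies (2) when all fares are allocated to resource 0. So the optimal resource-based approximation is exact at $(1,c)$.

Now let $h$ be an ALP-feasible function of the form (3). Then $h_2(x)=\theta_2+\sum_jw_jx_0x_j$ for some numbers $w_j$, and $h_2\ge v_2$. Hence

$$h_2(1,1,1,1)+h_2(0,0,1,1)=h_2(1,1,1,0)+h_2(1,0,0,1)\ge2.$$

Feasibility in period 1 requires both $h_1(c)\ge h_2(1,1,1,1)$ and $h_1(c)\ge1+h_2(0,0,1,1)$. Adding these gives $h_1(c)\ge3/2$. Thus Theorem 1 of ZSZ does not hold on every network.

## 3. A Layered Product-Based Approximation

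Section 3.1 states the main result. Section 3.2 constructs the weights. Section 3.3 adds the comparison with the resource-based approximation.

### 3.1. An Approximation with Bounded Error at Every State

Call a family of products *consecutive* if the resources can be ordered so that each product in the family uses an interval of resources. In a *hotel network*, the resources are nights and all products form one consecutive family. Every network can be partitioned into $d\le J$ consecutive families. We take the partition and the orderings as given.

Let $\mathcal S$ be the collection of all intervals in these orderings, so that $|\mathcal S|\le dI(I+1)/2$. The *layered approximation* is

$$v^L_t(x)=\sum_{l=0}^{\lfloor\log_2\bar c\rfloor}\ \sum_{S\in\mathcal S}W_{t,l,S}\,\mathbb 1\big(x_i\ge2^l\ \ \forall i\in S\big). \tag{4}$$

The indicators with $l=0$ test whether a stay is available, as in (3). Those with $l\ge1$ detect a bottleneck before it sells out. The weights may be negative.

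**Theorem 1.** *Given a partition of the products into $d$ consecutive families, one can compute weights $W$ in time polynomial in the input length such that*

$$v_t(x)\le v^L_t(x)\le16\,d\,v_t(x)\qquad\forall t,x.$$

*In particular, the layered approximation has ratio 16 on every hotel network.*

### 3.2. The Compact Linear Program Behind the Weights

This subsection considers a hotel network and a fixed period $t$. Policies may randomize. A policy *offers* a product if the product is available and a request for it would be accepted.

The *sales vector* $y$ of a policy lists the probabilities $y_{\tau,j}$ of selling $j$ in period $\tau\ge t$. Its revenue is $f\cdot y=\sum_{\tau,j}f_jy_{\tau,j}$. For a set $X$ of nights, let $P(X)$ be the set of sales vectors of policies that start with one room on each night of $X$ and none elsewhere. For real $r\ge0$, define

$$U_t(r,X)=\max\{f\cdot y:\ y\in rP(X),\ y\le\lambda\}. \tag{5}$$

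Thus $r$ single rooms compete for demand, but only in expectation.

The *runs* of $X$ are its maximal intervals. For an interval $S$, consider the following program. Here $B$ and $B'$ range over subintervals of $S$, and $q_{\tau,B,j}$ is defined when $a^j\subseteq B$.

$$
\begin{aligned}
\text{(U)}\quad\max\ &\sum_{\tau,B,j}\lambda_{\tau,j}f_jq_{\tau,B,j}\\
\text{s.t.}\ \ &p_{t,B}=r\,\mathbb 1(B=S),\\
&p_{\tau+1,B}=p_{\tau,B}-\sum_j\lambda_{\tau,j}q_{\tau,B,j}+\sum_{(B',j):\,B\text{ is a run of }B'\setminus a^j}\lambda_{\tau,j}q_{\tau,B',j},\\
&0\le q_{\tau,B,j}\le p_{\tau,B},\qquad\sum_Bq_{\tau,B,j}\le1.
\end{aligned}
$$

**Lemma 1.** *The optimal value of (U) is $U_t(r,S)$. For any $X$, $U_t(r,X)$ is the sum of $U_t(r,S)$ over the runs $S$ of $X$.*

For a state $x$ and a real number $k>0$, let $X_k=\{i:x_i\ge k\}$. The next two lemmas relate policies for $x$ to single-room policies for these layers. Sums over $k$ run over the positive integers.

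**Lemma 2.** *The sales vector of any policy started from $x$ can be written as $\sum_ky^k$ with $y^k\in\frac{21}{8}P(X_k)$.*

**Lemma 3.** *If $y^k\in P(X_k)$ for all $k$ and $y=\sum_ky^k\le z\lambda$ with $z\in[0,1]$, then $v_t(x)\ge(1-z)\,f\cdot y$.*

These lemmas describe one state at a time. To obtain fixed weights, we must value a run without knowing the other layers. Adding the full values of all layers would count the same request many times. We therefore give each run a marginal value.

Put $r_l=12\cdot2^l$ for $l\ge-1$ and $r_l=0$ for $l\le-2$. Define

$$v^L_t(x)=\frac12\sum_{l\ge-1}\Big[U_t(r_l,X_{2^l})-U_t(r_{l-5},X_{2^l})\Big]. \tag{6}$$

Only finitely many terms are nonzero. The proof of Theorem 1 shows that (6) has the form (4). It then telescopes (6) in two different ways, one for each inequality.

### 3.3. Dominating the Resource-Based Approximation

We return to general networks. Let $(V,\beta)$ satisfy (2), and put $\Lambda_{t,i}=\sum_{j\in a_i}\lambda_{t,j}$. Set $\psi_{T+1,i,j}=0$ and $\psi_{t,i,j}(0)=0$. For $k\ge1$, compute

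$$\psi_{t,i,j}(k)=\psi_{t+1,i,j}(k)+s_{t,i,j,k}-\Lambda_{t,i}\big[\psi_{t+1,i,j}(k)-\psi_{t+1,i,j}(k-1)\big]^+. \tag{7}$$

This is an amount that resource $i$ can safely give up once product $j$ is sold out. Define

$$v^G_t(x)=v^R_t(x)-\sum_{j:\,x\not\ge a^j}\ \sum_{i\in a^j}\psi_{t,i,j}(x_i). \tag{8}$$

The function $v^G$ is a separable function plus a function of the form (3).

**Theorem 2.** *On every network and for every solution to (2), $v^G$ is ALP-feasible and $v\le v^G\le v^R$. Moreover, $v^G_t(x)<v^R_t(x)$ whenever a product $j$ with $x\not\ge a^j$ has a resource $i$ with $x_i\ge1$ and $s_{t,i,j,x_i}>0$.*

Taking the minimum of upper bounds, as in Zhang (2011), combines the two theorems.

**Corollary 1.** *Given a partition into $d$ consecutive families and a solution to (2), the function $\hat v=\min\{v^G,v^L\}$ satisfies*

$$0\le\hat v_t(x)-v_t(x)\le\min\big\{v^R_t(x)-v_t(x),\ (16d-1)\,v_t(x)\big\}\qquad\forall t,x.$$

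## 4. Comparative Results

This section shows that the earlier approximations cannot achieve Theorem 1. It also shows that the size of (4) and the dependence on $d$ are essentially necessary.

### 4.1. The Resource-Based and Gated Approximations

Call $h$ *locally separable* if each $h_t$ is separable on the states with $x\ge\mathbf 1$. Resource-based approximations, gated approximations, and their sums all have this property.

**Proposition 1.**

*(a) There is a two-night hotel instance with capacities $\bar c$ on which no separable function has a finite ratio. On this instance, every locally separable function has ratio at least $(\bar c+1)/2$.*

*(b) For each integer $D\ge2$, there is a hotel instance with all capacities equal to 2 and longest stay $L=D^{2D-2}$ on which every locally separable ALP-feasible function has $h_1(c)\ge\frac{D}{21}v_1(c)$. The expected hindsight optimum obeys the same lower bound.*

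In part (b), $D=\Theta(\log L/\log\log L)$, while $v^L_1(c)\le16\,v_1(c)$. The instance is of the type used by Im and Wang (2011) and Chawla et al. (2019).

### 4.2. The Number of Basis Functions and the Number of Families

**Proposition 2.** *Let $\rho\ge1$ and $Q=\lceil2\rho+2\rceil^2$. Let $\mathcal H$ be a linear space of functions on $\{0,\dots,\bar c\}^I$. Suppose that for every hotel instance with $I$ nights and capacities $\bar c$, some $h\in\mathcal H$ satisfies $v_1\le h\le\rho v_1$. Then*

$$\dim\mathcal H\ge\frac{I(I+1)}2\big(1+\lfloor\log_Q\bar c\rfloor\big).$$

Together with Theorem 1, this settles the size of a demand-independent basis for hotel networks. For any fixed $\rho\ge16$, $\Theta(I^2\log2\bar c)$ functions are necessary and sufficient.

**Proposition 3.** *For each $d\ge2$, there is an instance with $d$ products, and hence a partition into $d$ consecutive families, with the following property. If $h$ is a linear combination of $M$ indicators of the form $\mathbb 1(x\ge u)$ and $v_1\le h\le\rho v_1$, then $\rho\,(\log_2M)^2\ge\lfloor d/2\rfloor$.*

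Thus polynomially many availability indicators cannot guarantee a ratio of smaller order than $d/\log^2d$.

## 5. Conclusion

Testing availability at geometrically spaced inventory levels gives a product-based approximation with a proven error bound at every state. On hotel networks, the ratio is constant and the number of basis functions has the optimal order. On all networks, a simple recursion gives a gated correction that is never worse than the resource-based approximation.

The results are theoretical. The constant 16 has not been optimized, and we report no numerical study. Although $v^L$ is an upper bound at every state, we have not shown that it is ALP-feasible or that its bid prices give a good policy. These two questions, and the extension to customer choice, remain open.

# Electronic Companion

## EC.1. Technical Proofs

We use two elementary facts about sales vectors.

- **(F1)** $P(X)$ is convex and contains $0$. Hence $rP(X)+r'P(X)=(r+r')P(X)$, and $rP(X)$ increases with $r$.
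- **(F2)** If $0\le y'\le y\in rP(X)$ and $y'$ vanishes on products not contained in $X'$, then $y'\in rP(X')$.

For (F1), randomize between policies. For (F2), simulate the policy behind $y/r$ and actually make each of its sales with probability $y'_{\tau,j}/y_{\tau,j}$. In particular, $P(X)\subseteq P(X')$ when $X\subseteq X'$.

### EC.1.1. Proof of Theorem 1

We use Lemmas 1–3, which are proved independently below. Steps 1–3 treat a hotel network. Fix $t$, drop it from $U_t$, and write $m_j=\min_{i\in a^j}x_i$. Product $j$ is contained in $X_k$ exactly when $m_j\ge k$.

*Step 1: The function (6) has the form (4).* For an interval $S$ and $l\ge1$, let

$$G_l(S)=\tfrac12\big[U(r_l,S)-U(r_{l-5},S)\big].$$

Since $X_{1/2}=X_1$, we merge the terms $l=-1$ and $l=0$ by setting $G_0(S)=\frac12[U(6,S)+U(12,S)]$. By Lemma 1, (6) is the sum of $G_l(S)$ over all $l\ge0$ and all runs $S$ of $X_{2^l}$.

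With $G_l=0$ on empty intervals, define

$$W_{t,l,[a,b]}=G_l([a,b])-G_l([a+1,b])-G_l([a,b-1])+G_l([a+1,b-1]).$$

Summing over both endpoints gives $G_l(S)=\sum_{S'\subseteq S}W_{t,l,S'}$, where $S'$ ranges over intervals. Each interval contained in $X_{2^l}$ lies in exactly one run, so (4) follows.

The weights do not depend on $x$. For all periods together, they require $O(TI^2\log2\bar c)$ linear programs, each with $O(TI^2J)$ variables and constraints.

*Step 2: $v^L_t(x)\ge v_t(x)$.* Let $y^*$ be the sales vector of an optimal policy from $x$. Write $y^*=\sum_ky^k$ as in Lemma 2. For $l\ge-1$, let $e^l$ be the restriction of $y^*$ to the products with $2^l\le m_j<2^{l+2}$.

These products are not contained in $X_k$ for $k\ge2^{l+2}$. Hence $e^l\le\sum_{k<2^{l+2}}y^k$, and (F1) and (F2) give

$$e^l\in\tfrac{21}8\,2^{l+2}P(X_{2^l})=\tfrac{21}2\,2^lP(X_{2^l}).$$

Let $w$ attain $U(r_{l-3},X_{2^{l+2}})$. The vectors $w$ and $e^l$ have disjoint supports, so $w+e^l\le\lambda$. Also $r_{l-3}+\frac{21}2 2^l\le\frac32 2^l+\frac{21}2 2^l=r_l$. Therefore $w+e^l$ is feasible for $U(r_l,X_{2^l})$, and

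$$U(r_l,X_{2^l})-U(r_{l-3},X_{2^{l+2}})\ge f\cdot e^l.$$

Sum this over $l\ge-1$. Shifting the index by two, and using $r_{-6}=r_{-5}=0$, shows that the left side sums to $2v^L_t(x)$. Each product with $m_j\ge1$ belongs to exactly two of the ranges $[2^l,2^{l+2})$. So the right side sums to $2f\cdot y^*=2v_t(x)$.

*Step 3: $v^L_t(x)\le16\,v_t(x)$.* Shifting the index of the subtracted terms in (6) by five gives

$$2v^L_t(x)=\sum_{l\ge-1}\Big[U(r_l,X_{2^l})-U(r_l,X_{2^{l+5}})\Big].$$

Take a maximizer for $U(r_l,X_{2^l})$, and let $w^l$ be its restriction to the products with $m_j<2^{l+5}$. By (F2), the remaining part is feasible for $U(r_l,X_{2^{l+5}})$. Hence

$$2v^L_t(x)\le\sum_{l\ge-1}f\cdot w^l,\qquad w^l\in r_lP(X_{2^l}).$$

A product belongs to at most five of the ranges $[2^l,2^{l+5})$, so $\sum_lw^l\le5\lambda$.

We now distribute these vectors over the layers of $x$. Put $y^1=(w^{-1}+w^0)/24$. It lies in $\frac{18}{24}P(X_1)\subseteq P(X_1)$. For $l\ge1$ and each integer $k$ with $2^{l-1}<k\le2^l$, put

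$$y^k=w^l/r_l\in P(X_{2^l})\subseteq P(X_k).$$

These $2^{l-1}$ vectors sum to $w^l/24$. Thus $\sum_ky^k=\frac1{24}\sum_lw^l\le\frac5{24}\lambda$. Lemma 3 now yields

$$v_t(x)\ge\frac{19}{24}\cdot\frac1{24}\cdot2v^L_t(x)=\frac{19}{288}\,v^L_t(x)\ge\frac1{16}\,v^L_t(x).$$

*Step 4: General $d$.* Let $v^{(g)}$ be the value function when only family $g$ may be sold. Clearly $v^{(g)}\le v$. Simulating an optimal policy and making only its sales in family $g$ is feasible for the restricted problem. Hence

$$v\le\sum_{g=1}^dv^{(g)}\le d\,v.$$

Each restricted problem is a hotel instance in its own ordering. Apply Steps 1–3 to each one and add the resulting functions. $\square$

### EC.1.2. Proof of Lemma 1

First take $r=1$ and omit the constraints $\sum_Bq_{\tau,B,j}\le1$.

Given a single-room policy on $S$, let $p_{\tau,B}$ be the probability that $B$ is a run of the unsold nights at the start of period $\tau$. Let $q_{\tau,B,j}$ be the probability that this happens and $j$ is offered. The current request is independent of the past and of the offers. So the constraints hold, and $y_{\tau,j}=\lambda_{\tau,j}\sum_Bq_{\tau,B,j}$.

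Conversely, take a feasible $(p,q)$. Whenever $B$ is a run, offer each $j$ inside it with probability $q_{\tau,B,j}/p_{\tau,B}$, reading $0/0$ as 0. By induction on $\tau$, the run probabilities equal $p$, and the sales vector is given by the same formula.

Scaling by $r$ shows that the attainable vectors are exactly $rP(S)$. Variables with $\lambda_{\tau,j}=0$ can be set to zero, so the omitted constraints amount to $y\le\lambda$. This proves the first claim.

Each product contained in $X$ lies in exactly one run, and policies for different runs do not compete for nights. So $P(X)$ is the direct sum of the sets $P(S)$ over the runs, and (5) separates. $\square$

### EC.1.3. Proof of Lemma 2

Here $x$ is the starting state. We give each sale a rank at the moment it is made. Let $n_i(k)$ count the earlier sales that use night $i$ and have rank at least $k$. The *rank* of a new sale of $j$ is the largest integer $k\ge1$ such that

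$$n_i(k)+k\le x_i\qquad\forall i\in a^j.$$

The value $k=1$ qualifies because the sale is feasible. A sale of rank $k$ is contained in $X_k$. Let $y^k$ record the probabilities of the sales of rank $k$.

*Each sale has a night that no other sale of the same rank uses.* Suppose the rank is $k$. Since $k+1$ does not qualify, some $o\in a^j$ has $n_o(k+1)+k\ge x_o$. Then

$$x_o\le n_o(k+1)+k\le n_o(k)+k\le x_o.$$

Thus $n_o(k)=n_o(k+1)$, so no earlier sale of rank $k$ uses $o$. After the sale, $n_o(k)+k>x_o$, so no later sale of rank $k$ uses $o$.

Order the sales of rank $k$ by these private nights. Sales are intervals, so only neighbors in this order can overlap. Their overlap graph is therefore a disjoint union of paths.

*Thinning.* Let $\pi=8/21$, and note that $\pi\le(1-\pi)^2$. Suppose a new sale of rank $k$ overlaps $\delta\in\{0,1,2\}$ earlier sales of that rank. If none of them was kept, keep the new sale with probability $\pi/(1-\pi)^\delta$, using a fresh coin. Otherwise discard it.

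Condition on the whole trajectory of the original policy, which the coins do not affect. We show by induction that each sale is kept with probability $\pi$. If the new sale has two earlier neighbors, they lie in different components of the overlap graph on the earlier sales, because there are no cycles. Their outcomes depend on disjoint sets of coins and are independent. So in all cases no earlier neighbor was kept with probability $(1-\pi)^\delta$, which completes the induction.

The kept sales are disjoint, lie in $X_k$, and are chosen without knowledge of the future. They form a single-room policy with sales vector $\pi y^k$. Hence $y^k\in\frac{21}8P(X_k)$. $\square$

### EC.1.4. Proof of Lemma 3

Let *copy $k$* be a single-room policy on $X_k$ with sales vector $y^k$. Run the copies independently, each on its own artificial request stream with the true distribution.

In period $\tau$, call a copy *active* if it sells to its artificial request. Draw a fresh, uniformly random order of the copies. A copy that is active with product $j$ *wins* if every copy before it is inactive and does not offer $j$. At most one copy wins.

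*Coupling with the true requests.* Condition on the past of the construction and on the current offers. Let $\omega_j$ be the probability that some copy wins with $j$. Only the first copy that offers $j$ can do so, and its artificial request must be $j$. Hence $\omega_j\le\lambda_{\tau,j}$.

Define a request $R_\tau$ as follows. If there is a winner, $R_\tau$ is its product. Otherwise, $R_\tau=j$ with probability $(\lambda_{\tau,j}-\omega_j)/(1-\sum_m\omega_m)$, and there is no request with the remaining probability. Given the conditioning, $R_\tau$ has the true distribution. So the sequence $(R_\tau)$ is distributed as the true request stream.

The seller can reproduce this construction online. In each period, the seller draws the offers of the copies and observes the true request. The seller then draws the artificial requests and the order from their conditional distribution, given that $R_\tau$ equals the true request. The request is accepted exactly when there is a winner.

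This policy is feasible. The wins of copy $k$ use each night of $X_k$ at most once, and night $i$ belongs to exactly $x_i$ of the sets $X_k$.

*Revenue.* Fix $k$ and $j$ with $\lambda_{\tau,j}>0$. Copy $k$ is active with $j$ with probability $y^k_{\tau,j}$, independently of the other copies and of the order. Another copy $k'$ precedes it with probability $1/2$. That copy is active with probability $\sum_my^{k'}_{\tau,m}$ and offers $j$ with probability $y^{k'}_{\tau,j}/\lambda_{\tau,j}$.

By the union bound, the win is prevented with conditional probability at most

$$\frac12\Big(\sum_my_{\tau,m}+\frac{y_{\tau,j}}{\lambda_{\tau,j}}\Big)\le z.$$

The seller therefore earns at least $(1-z)f\cdot y$. $\square$

### EC.1.5. Proof of Theorem 2

Since $0\le\Lambda_{t,i}\le1$, recursion (7) gives

$$\psi_{t,i,j}(k)\ge s_{t,i,j,k}+\min\{\psi_{t+1,i,j}(k),\psi_{t+1,i,j}(k-1)\}.$$

By backward induction, $\psi_{t,i,j}(k)\ge s_{t,i,j,k}\ge0$. This proves $v^G\le v^R$ and the strict inequality. It remains to prove ALP-feasibility.

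Fix $t$ and $x$, and let $C=\{m:x\not\ge a^m\}$. For $x_i\ge1$, write

$$\Delta_{i,m}=[\psi_{t+1,i,m}(x_i)-\psi_{t+1,i,m}(x_i-1)]^+.$$

Take $j\notin C$. The products in $C$ remain unavailable at $x-a^j$, and $\psi\ge0$. Hence

$$v^G_{t+1}(x-a^j)-v^G_{t+1}(x)\le\sum_{i\in a^j}\Big(-V_{t+1,i,x_i}+\sum_{m\in C\cap a_i}\Delta_{i,m}\Big).$$

Multiply by $\lambda_{t,j}$, add $\lambda_{t,j}f_j=\sum_i\beta_{t,i,j}$, take positive parts, and sum over $j\notin C$. This gives

$$
\begin{aligned}
&\sum_{j\notin C}\lambda_{t,j}\big[f_j+v^G_{t+1}(x-a^j)-v^G_{t+1}(x)\big]^+\\
&\quad\le\sum_{i:\,x_i\ge1}\Big(\sum_{j\in a_i\setminus C}s_{t,i,j,x_i}+\Lambda_{t,i}\sum_{m\in C\cap a_i}\Delta_{i,m}\Big)\\
&\quad=\sum_{i:\,x_i\ge1}\Big(\sum_{j\in a_i}s_{t,i,j,x_i}-\sum_{m\in C\cap a_i}\big(\psi_{t,i,m}(x_i)-\psi_{t+1,i,m}(x_i)\big)\Big)\\
&\quad\le v^G_t(x)-v^G_{t+1}(x).
\end{aligned}
$$

The equality uses (7), and the last inequality uses (2) and (8). Since $v^G_{T+1}=0$, the function $v^G$ is ALP-feasible. $\square$

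### EC.1.6. Proof of Proposition 1

*Part (a).* Let the two-night stay have fare 1 and be requested with certainty in each of $\bar c$ periods. Then $v_1(x)=\min\{x_1,x_2\}$.

A separable upper bound has $h_1(\bar c,0)+h_1(0,\bar c)=h_1(\bar c,\bar c)+h_1(0,0)\ge\bar c$. It is therefore positive at a state of value zero. A locally separable function with ratio $\rho$ has

$$\bar c+1\le h_1(\bar c,\bar c)+h_1(1,1)=h_1(\bar c,1)+h_1(1,\bar c)\le2\rho.$$

*Part (b).* Let $b=D^2$ and $I=b^{D-1}$. For each $e=0,\dots,D-1$, cut the nights into blocks of length $b^e$. Each block $u$ is a product with fare $|u|$. It has its own period, in which it is requested with probability $1/D$. Shorter blocks come first. Note that $\sum_u|u|=DI$.

*Step 1: The optimal revenue is at most $21I/(2D)$.* Consider a single-room policy. Its revenue is $1/D$ times the expected total length of the blocks it offers in their own periods.

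Let $N_u$ count the offers of proper sub-blocks of $u$, up to and including the first sale of such a sub-block. Each offer leads to a sale with probability $1/D$, and at most one counted offer does. Hence $\mathbb E N_u\le D$.

The maximal offered blocks are disjoint and have total length at most $I$. Any other offered block lies inside a longer offered block $u$ and has length at most $|u|/b$. It is counted in $N_u$, because $u$ was still available later. The expected offered length is thus at most

$$I+\sum_u D\,|u|/b=2I.$$

So $v_1(\mathbf 1)\le2I/D$. Lemma 2, applied to the two layers of $c=2\cdot\mathbf 1$, gives $v_1(c)\le\frac{21}4\cdot\frac{2I}D$.

*Step 2: The upper bounds are at least $I/2$.* Each $h_t$ is affine on $\{1,2\}^I$, and we use the same symbol for its affine extension. Let $\bar x_{t,i}$ equal 2 minus $\frac1{2D}$ times the number of blocks containing $i$ whose periods precede $t$. Then $\bar x_1=c$ and $\bar x_{t,i}\ge3/2$.

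Draw $\xi$ uniformly from $[0,1]$ and form the state $x_i=1+\mathbb 1(\xi\le\bar x_{t,i}-1)$, which has mean $\bar x_t$. Offer the block $u_t$ of period $t$ exactly when $\xi\le1/2$. In that case all coordinates equal 2. So the next state stays in $\{1,2\}^I$, and its mean is $\bar x_{t+1}$.

Averaging the ALP constraints gives

$$h_t(\bar x_t)\ge\frac{|u_t|}{2D}+h_{t+1}(\bar x_{t+1}).$$

Summing over $t$ gives $h_1(c)\ge I/2$.

In hindsight, one can accept all maximal requested blocks, which are disjoint. Each night is covered with probability $1-(1-1/D)^D\ge1/2$, so the expected revenue is again at least $I/2$. Comparing with Step 1 proves both claims. $\square$

### EC.1.7. Proof of Proposition 2

For each interval $S$ and each integer $l\ge0$ with $Q^l\le\bar c$, consider the following instance. The stay $S$ has fare 1 and is requested with certainty in each of $Q^l$ periods. Then $v_1(x)=\min\{Q^l,\min_{i\in S}x_i\}$. Let $h_{S,l}\in\mathcal H$ be the corresponding approximation.

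Evaluate these functions at the states $Q^{l'}\mathbf 1_{S'}$, for the same range of pairs $(S',l')$. The entry is zero unless $S\subseteq S'$. If the intervals are ordered by length, the resulting square matrix is block triangular.

In the diagonal block for $S$, entry $(l,l')$ lies between $Q^{\min\{l,l'\}}$ and $\rho Q^{\min\{l,l'\}}$. Divide row $l$ by $Q^{l/2}$ and column $l'$ by $Q^{l'/2}$. The diagonal entries are now at least 1. The other entries of a row are nonnegative and sum to at most

$$2\rho\sum_{n\ge1}Q^{-n/2}=\frac{2\rho}{\sqrt Q-1}<1.$$

Each block is strictly diagonally dominant and hence nonsingular. The functions $h_{S,l}$ are therefore linearly independent. $\square$

### EC.1.8. Proof of Proposition 3

We follow the symmetrization method of Nisan and Szegedy (1994). We need Markov's inequality for polynomials: if $g$ has degree at most $e$ and maps $[0,1]$ into $[0,\rho]$, then $|g'|\le\rho e^2$ on $[0,1]$.

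Extend Example 1 to $d$ products, so that $v_1(x)=x_0\max_{1\le i\le d}x_i$. Fix $x_0=1$. Then $h$ is a multilinear polynomial in $x_1,\dots,x_d$ with at most $M$ monomials. It vanishes at the origin and lies in $[1,\rho]$ at all other binary points.

Let $n=\lfloor d/2\rfloor$, and let $K\subseteq\{1,\dots,d\}$ have size $n$. Set the variables outside $K$ to zero, and let those in $K$ be independent Bernoulli variables with mean $z$. Then $g(z)=\mathbb E\,h$ is a polynomial that maps $[0,1]$ into $[0,\rho]$. Its derivative at 0 is the sum of the values of $h$ at $n$ unit vectors, so $g'(0)\ge n$.

By Markov's inequality, $g$ has degree at least $\sqrt{n/\rho}$. Hence every such $K$ contains the variables of a monomial of $h$ of at least this degree. A uniformly random $K$ contains a given set of $e$ variables with probability at most $2^{-e}$. The union bound gives $M\,2^{-\sqrt{n/\rho}}\ge1$, which is the claim. $\square$
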